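\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\Pe}{\mathbb{P}_e^{\mathrm{MAP}}}
\allowdisplaybreaks

\begin{document}
\title{On the overlap of Polar and Reed--Muller codes:\\ The price of local decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much of a Reed--Muller code can be decoded when soft information is used only locally. The decoder makes hard decisions one after another. Each may use all earlier decisions, unlimited computation, and $N^{\alpha}$ of the $N$ channel outputs. For an erasure channel $W$, we show that the supremum of the rates of subcodes, linear or not, of a rate-$x$ Reed--Muller code that can be decoded in this way is $\Gamma_\alpha(x,I(W))$. This is the probability that two standard normal variables with correlation $\sqrt\alpha$ exceed $Q^{-1}(x)$ and $Q^{-1}(I(W))$. The same formula is exact on every BMS channel for decoders that decide the bits they read, and for decoders with delay $N^\alpha$, $\alpha<1$, in an arbitrary transmission order. Without these restrictions it is an upper bound once $I(W)$ is replaced by the contraction coefficient of $W$. As a result, among rate-$R$ codes spanned by rows of the polar transform that admit a decoder of the exact cases, the best MAP error probability satisfies $\log(-\log\Pe)=\frac n2+\frac{\sqrt n}{2}Q^{-1}(x_\alpha)+o(\sqrt n)$, where $N=2^n$ and $\Gamma_\alpha(x_\alpha,I(W))=R<I(W)$. The endpoints $x_0=R/I(W)$ and $x_1=R$ give the two estimates of Hassani and Urbanke, and polar codes are optimal for $\alpha=0$.
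\end{abstract}

\section{Introduction}
Ar\i kan's polar codes \cite{Ari} reach the capacity $I(W)$ of a binary memoryless symmetric (BMS) channel $W$ under successive cancellation (SC) decoding, at a cost of $O(N\log N)$ operations. Reed--Muller codes reach capacity as well \cite{KKM,RP,AS}, but no efficient decoder is known for them at constant rate on the binary symmetric channel (BSC). Both families are spanned by rows of $G_N=\bigl[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\bigr]^{\otimes n}$, $N=2^n$. We call any such code a \emph{row code}.

To the row with index $b_1\cdots b_n$ one attaches the channel obtained from $W$ by applying the transform $-$ for each $0$ and the transform $+$ for each $1$. Let $Z_n$ be its Bhattacharyya parameter when the bits $b_i$ are independent and uniform. A polar code keeps the rows with the smallest Bhattacharyya parameters. A Reed--Muller code keeps the rows of largest weight.

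\begin{remark}
Label the columns by $z\in\F^n$ so that row $b_1\cdots b_n$ lists the values of the monomial $\prod_{i:b_i=0}z_i$. A monomial of degree $r$ has weight $2^{n-r}$. The code $\RM(r,n)$ consists of the polynomials of degree at most $r$ and is invariant under affine bijections of $\F^n$. Its rate is $\rho_n(r)=\Prob(\Sigma_n\le r)$, where $\Sigma_n=b_1+\dots+b_n$. We allow any integer $r$.
\end{remark}

Logarithms are in base $2$, $h$ is the binary entropy function, and $Q$ is the standard normal tail. We assume throughout that $0<I(W)<1$. Write
\[
e_n(x)=\frac n2+\frac{\sqrt n}{2}\,Q^{-1}(x).
\]

\begin{theorem}[\cite{HU}; see also \cite{TM,HMTU}]\label{thm:HU}
Let $0<R<I(W)$. Then $\Prob(Z_n\le2^{-2^{e_n(R/I(W))}})\to R$. The block error probability $\Prob_e$ of the polar code of rate $R$, under SC or MAP decoding, satisfies
\[
\log(-\log\Prob_e)=e_n(R/I(W))+o(\sqrt n).
\]
Every row code of rate $R$ satisfies
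\[
\log(-\log\Pe)\le e_n(R)+o(\sqrt n).
\]
\end{theorem}

The two estimates of $-\log\Prob_e$ differ by a factor $2^{\Theta(\sqrt n)}$. The reason, also found in \cite{HU}, is that a polar code uses only a fraction $I(W)$ of the heavy rows. Our objective is to decide whether this fraction is peculiar to Ar\i kan's decoder. Could another subcode, with another decoder, keep more of the Reed--Muller code?

We study this question for decoders that use hard information globally and soft information locally. Let $X$ be uniform on a code $C$, which need not be linear, and let $Y$ be the channel output. For a set $T$ of coordinates, $X_T$ and $Y_T$ denote the restrictions to $T$.

\begin{definition}\label{def:schedule}
A \emph{schedule} is a finite sequence $(U_t,T_t)$. Each $U_t$ is a function of $X$, and together the $U_t$ determine $X$. Each $T_t\subseteq\F^n$ is a function of $U_1^{t-1}$. The \emph{locality} of the schedule is $\max|T_t|$, and its \emph{equivocation} is
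\[
\Delta_W=\sum_t H(U_t\mid U_1^{t-1},Y_{T_t}).
\]
The schedule is \emph{closed} if $U_1^t$ determines $X_{T_t}$ for every $t$. A sequence of codes is \emph{$\alpha$-local} on $W$ if it has schedules of locality at most $N^{\alpha+o(1)}$ with $\Delta_W=o(N)$.
\end{definition}

In words, step $t$ reads the outputs in $T_t$ and decides $U_t$, knowing the true values of all earlier decisions. In a closed schedule it decides, in particular, the bits that it reads. There is no limit on computation.

The requirement $\Delta_W=o(N)$ is weak. By Fano's inequality, it holds whenever there are $O(N)$ binary decisions whose average error probability tends to zero. For example, $\tau$ rounds of belief propagation on any factor graph of maximum degree $d$ give a schedule of locality $d^{O(\tau)}$. The inner decoders of a concatenated code give a closed schedule, provided that they leave a vanishing fraction of errors to the outer code. The SC decoder itself reads all outputs, but we will see that polar codes are $0$-local. Gaussian elimination on the erasure channel (BEC) and algebraic decoders such as \cite{SSV} are not covered, so our bounds do not apply to all polynomial-time algorithms.

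Codes between the two families have been studied before. An interpolation was proposed and simulated in \cite{MHU}. Abbe, H\k{a}z{\l}a and Nachum \cite{AHN} introduced almost-Reed--Muller codes, which omit a small fraction of the monomials, and showed that they correct random errors at constant rate, without an efficient decoder. Known lower bounds concern the weight hierarchy \cite{Wei} and the treewidth \cite{KT} of Reed--Muller codes themselves, or SC list decoding of highly symmetric codes \cite{IU}. We are not aware of an earlier bound on the rate of arbitrary subcodes in terms of locality.

Section~\ref{sec:results} contains the statements. In Section~\ref{sec:proofs} we construct an auxiliary erasure process and then prove the theorems. Three short arguments are left to the appendix.

\section{Main Results}\label{sec:results}
For $\alpha\in[0,1]$, let $G_1,G_2$ be standard normal variables that are jointly Gaussian with correlation $\sqrt\alpha$. Define
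\[
\Gamma_\alpha(x,y)=\Prob\bigl(G_1\ge Q^{-1}(x),\ G_2\ge Q^{-1}(y)\bigr).
\]
Thus $\Gamma_0(x,y)=xy$ and $\Gamma_1(x,y)=\min\{x,y\}$.

A BMS channel is equivalent to a BSC with a random crossover probability $P\le\frac12$ that is known to the receiver. Its contraction coefficient is $\eta(W)=\E[(1-2P)^2]$. We have $I(W)\le\eta(W)<1$, with $\eta(W)=I(W)$ for the BEC.

In the next three statements, $r=r(n)$ satisfies $\rho_n(r)\to x\in(0,1)$. The codes $C_n$ are arbitrary subsets of $\RM(r,n)$ with $\frac1N\log|C_n|\to R$. The index $n$ may run through any infinite set of integers.

\begin{theorem}\label{thm:main}
Let $W$ be a BMS channel and let $\alpha\in[0,1]$.
\begin{enumerate}
\item If $C_n$ is $\alpha$-local on $W$, then $R\le\Gamma_\alpha(x,\eta(W))$.
\item If, in addition, the schedules are closed or $W$ is a BEC, then
\begin{equation}\label{eq:sharp}
R\le\Gamma_\alpha(x,I(W)).
\end{equation}
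\item Conversely, let $R'<\Gamma_\alpha(x,I(W))$. For large $n$ there is a row code in $\RM(r,n)$ of rate at least $R'$, together with a partition of the coordinates into parts of size $N^{\alpha+o(1)}$, with the following properties. Decoding each part from its own outputs recovers the whole codeword with probability $1-o(1)$. Moreover, $\Pe\le\exp(-c\,2^{n-r})$ for a constant $c>0$.
\end{enumerate}
\end{theorem}

{\em Discussion:} The codes in part (3) are $\alpha$-local with closed schedules, so \eqref{eq:sharp} is sharp. For $\alpha=0$ it says that at most a fraction $I(W)$ of the dimension of the Reed--Muller code can be kept. For $x=I(W)=\frac12$ the optimal rate is $\frac14+\frac1{2\pi}\arcsin\sqrt\alpha$.

Since $\Gamma_\alpha(x,\eta(W))<x$ for $\alpha<1$, part (1) has a consequence for every schedule and every fixed noise level, however small. A subcode that gives up only $o(N)$ dimensions needs locality $N^{1-o(1)}$ to have $\Delta_W=o(N)$.

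The proof replaces independent erasures by a pattern that looks independent on every set of $N^\alpha$ coordinates. The unerased positions nevertheless carry at most about $N\Gamma_\alpha$ bits of information about a Reed--Muller codeword. The theorem also settles two problems that are stated without schedules.

\begin{corollary}\label{cor:delay}
Let $W$ be a BMS channel, $\alpha<1$ and $D\le N^{\alpha+o(1)}$. Number the coordinates in any order. Then \eqref{eq:sharp} holds in each of the following cases, and it is sharp in both.
\begin{enumerate}
\item Each $X_i$ can be estimated from $Y_1^{i+D}$, with average error probability $o(1)$.
\item For each $i$, a list of at most $2^D$ words computed from $Y_1^i$ contains $X_1^i$ with probability $1-o(1)$, uniformly in $i$.
\end{enumerate}
\end{corollary}

The next theorem treats two further classes of decoders. A code is \emph{translation invariant} if it is preserved by all maps $z\mapsto z+a$. This holds for every row code whose set of monomials is closed under division, and hence for the decreasing monomial codes of \cite{BDOT}.

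\begin{theorem}\label{thm:other}
Let $W$ be a BMS channel.
\begin{enumerate}
\item Let $C_n$ be linear and translation invariant. Suppose it has a schedule in which the $U_t$ are linear functionals, the $T_t$ are fixed translates of one set $T$ with $|T+T|\le N^{\alpha+o(1)}$, and
\[
\max_tH(U_t\mid U_1^{t-1},Y_{T_t})\to0.
\]
Then \eqref{eq:sharp} holds. In particular, if one code bit can be estimated with vanishing error from a fixed set of $N^{o(1)}$ outputs, then $R\le xI(W)$.
\item Let $C_n$ be arbitrary and let $W$ have a finite output alphabet. Let $U_1,\dots,U_m$, $m=O(N)$, be binary functions of $X$ that determine $X$. Suppose that, for each value of $U_1^{t-1}$, the bit $U_t$ is estimated from all of $Y$ by an AND/OR/NOT circuit of depth $O(1)$ and size $2^{n^{O(1)}}$. If the error probability, averaged over $t$, tends to zero, then $R\le x\,\E[1-2P]$. On the BEC this reads $R\le xI(W)$.
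\end{enumerate}
\end{theorem}

{\em Discussion:} Part (1) gives the constant $I(W)$ for schedules that need not be closed, such as belief propagation. For arbitrary subcodes and arbitrary schedules on a channel other than the BEC, we do not know whether $\eta(W)$ can be replaced by $I(W)$. At $\alpha=0$ the two bounds differ by a factor of at most $2\ln2$, by Pinsker's inequality.

We now return to the error probability. For $0<R<I(W)$, let $x_\alpha$ be the unique solution of $\Gamma_\alpha(x_\alpha,I(W))=R$.

\begin{theorem}\label{thm:error}
Let $W$ be a BMS channel, $0<R<I(W)$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item Row codes whose rate tends to $R$ and that are $\alpha$-local on $W$ with closed schedules satisfy
\begin{equation}\label{eq:law}
\log(-\log\Pe)\le e_n(x_\alpha)+o(\sqrt n).
\end{equation}
On the BEC the schedules need not be closed. The bound also holds for row codes that satisfy the hypotheses of Corollary~\ref{cor:delay} or of Theorem~\ref{thm:other}(1).
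\item Some row codes of rate tending to $R$ are $\alpha$-local with closed schedules and attain equality in \eqref{eq:law}.
\item The polar code of rate $R$ lies in a Reed--Muller code of rate $R/I(W)+o(1)$. For every $q(n)\to\infty$, it has closed schedules of locality at most $q(n)$ with $\Delta_W=o(N)$. It therefore attains \eqref{eq:sharp} and \eqref{eq:law} for $\alpha=0$.
\end{enumerate}
\end{theorem}

{\em Discussion:} We have $x_0=R/I(W)$ and $x_1=R$. The two estimates in Theorem~\ref{thm:HU} are thus the endpoints of one sharp curve. Note that locality is a condition on the code here, while $\Pe$ refers to the optimal decoder. Within the classes of part (1), a row code whose second-order term is better than that of the polar code needs polynomial locality even to have sublinear equivocation.

One might try to explain these bounds by the absence of short parity checks: those of $\RM(r,n)$ have weight at least $N^{1/2-o(1)}$. That explanation fails for subcodes. The following is the coding form of a result of O'Donnell and Wimmer \cite{OW} on the majority function.

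\begin{proposition}\label{prop:sparse}
Let $\rho_n(r)\to x\in(0,1)$, $k\le r$ and $k/\sqrt n\to\infty$. There is a row code defined by parity checks of weight $2^k$ whose set of rows differs from that of $\RM(r,n)$ in $o(N)$ elements.
\end{proposition}

\section{Proof of the Main Results}\label{sec:proofs}
\subsection{An auxiliary erasure process}
For $0\le j\le n$ define
\[
\Gamma_{n,j}(r,y)=\E\bigl[\min\{y,\rho_j(r-\Sigma_{n-j})\}\bigr].
\]
This function is nondecreasing and $1$-Lipschitz in $y$. Its limit is computed in the appendix.

\begin{lemma}\label{lem:gauss}
Suppose that $j\to\infty$, $j/n\to\alpha$, $\rho_n(r)\to x$ and $y_n\to y$, where $x,y\in(0,1)$. Then $\Gamma_{n,j}(r,y_n)\to\Gamma_\alpha(x,y)$. If $\rho_j(s)\to y$, then $\Prob(\Sigma_j\le s,\ \Sigma_n\le r)$ has the same limit.
\end{lemma}

For a linear code $V$, let $V|_S$ be its projection onto the coordinates in $S$. We first show that a set defined by a polynomial of low degree reveals little about a Reed--Muller codeword. The degree shift in the proof comes from Smolensky's method \cite{Smo}. The averaging step is a weak form of Wei's bound \cite{Wei}.

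\begin{lemma}\label{lem:shift}
If the indicator $g$ of $S\subseteq\F^m$ has degree at most $d$, then $\dim\RM(i,m)|_S\le\rho_m(i+d)\,|S|$.
\end{lemma}
\begin{proof}
The projection is isomorphic to $V=\{gc:c\in\RM(i,m)\}$. This is a subcode of $\RM(i+d,m)$ supported in $S$. Let $J$ be an information set of $\RM(i+d,m)$. Every translate $J+a$ is also an information set, so a word of $V$ is determined by its values on $S\cap(J+a)$. Hence $\dim V\le|S\cap(J+a)|$. The average of the right-hand side over $a$ is $|S||J|2^{-m}$.
\end{proof}

We now define the process. Fix integers $0\le j<n$ and $\ell,b\ge1$, and let $y\in(0,1]$ be a multiple of $2^{-b}$. Fix $A\subseteq\F^b$ with $|A|=y2^b$. Choose a uniformly random invertible linear map $M$ and write
\[
Mz=(u,v)\in\F^j\times\F^{n-j}.
\]
For every $u$, choose $b$ uniformly random polynomials in $v$ of degree at most $\ell$. All choices are independent. Let $f_u(v)\in\F^b$ be the vector of their values. The set of \emph{unerased} positions is
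\begin{equation}\label{eq:S}
S=\{z:\ f_u(v)\in A\}.
\end{equation}
For comparison, let $S'$ contain each position independently with probability $y$.

\begin{lemma}\label{lem:process}
The set $S$ has the following properties.
\begin{enumerate}
\item[(a)] For every $T\subseteq\F^n$, the laws of $S\cap T$ and $S'\cap T$ are within total variation distance $|T|^{\ell+1}2^{-j\ell}$.
\item[(b)] For every $r$,
\[
\frac1N\E\bigl[\dim\RM(r,n)|_S\bigr]\le\Gamma_{n,j}(r,y)+\frac{b\ell}{\sqrt{n-j}}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call $M$ bad if some $\ell+1$ affinely independent points of $T$ have the same $u$. The kernel of $z\mapsto u$ is a uniform subspace of dimension $n-j$. Given that it contains $i$ fixed independent vectors, it contains a further independent vector with probability
\[
\frac{2^{n-j}-2^i}{2^n-2^i}\le2^{-j}.
\]
So it contains the $\ell$ differences of a given tuple with probability at most $2^{-j\ell}$. By the union bound, $M$ is bad with probability at most $|T|^{\ell+1}2^{-j\ell}$.

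Fix an $M$ that is not bad. For each $u$, the corresponding points of $T$ lie in an affine subspace of dimension less than $\ell$. Every function on such a subspace extends to a polynomial of degree at most $\ell$. Restriction to these points is thus a surjective linear map, and the values of $f_u$ on them are independent and uniform. Different $u$ use independent polynomials. Given $M$, the set $S\cap T$ therefore has exactly the law of $S'\cap T$.

(b) By affine invariance, $\RM(r,n)$ is spanned by the monomials in $(u,v)$ of degree at most $r$. Let $i_0$ be the largest integer with $\rho_j(r-i_0)\ge y$, and put $w_i=\Prob(\Sigma_{n-j}=i)$. Then
\begin{equation}\label{eq:split}
\Gamma_{n,j}(r,y)=y\,\rho_{n-j}(i_0)+\sum_{i>i_0}w_i\,\rho_j(r-i).
\end{equation}
Write $\RM(r,n)=V_1+V_2$, where $V_1$ is spanned by those monomials whose degree in $v$ is at most $i_0$, and $V_2$ by the others. Counting monomials gives
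\[
\dim V_2|_S\le\dim V_2=N\sum_{i>i_0}w_i\,\rho_j(r-i).
\]
For fixed $u$, a word of $V_1$ restricts to a word of $\RM(i_0,n-j)$. The indicator of $S_u=\{v:f_u(v)\in A\}$ has degree at most $b\ell$. Applying Lemma~\ref{lem:shift} to each $S_u$ and summing, we get
\[
\dim V_1|_S\le\rho_{n-j}(i_0+b\ell)\,|S|.
\]
Finally, $\E|S|=yN$ and $w_i\le1/\sqrt{n-j}$ for all $i$. Adding the two bounds and using \eqref{eq:split} proves the claim.
\end{proof}

Let $E_y$ denote the BEC of capacity $y$. The lemma yields an inequality at finite length.

\begin{corollary}\label{cor:finite}
For every $C\subseteq\RM(r,n)$ and every schedule of locality at most $q$,
\[
\frac{\log|C|}{N}\le\Gamma_{n,j}(r,y)+\frac{\Delta_{E_y}}{N}+\frac{b\ell}{\sqrt{n-j}}+q^{\ell+1}2^{-j\ell}.
\]
\end{corollary}
\begin{proof}
Take $S$ independent of $X$. Since $X_S\in\RM(r,n)|_S$,
\begin{align}
H(X)&=H(X_S\mid S)+H(X\mid X_S,S)\nonumber\\
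&\le\E\bigl[\dim\RM(r,n)|_S\bigr]+H(X\mid X_S,S).\label{eq:basic}
\end{align}
By the chain rule,
\[
H(X\mid X_S,S)\le\sum_tH(U_t\mid U_1^{t-1},X_{S\cap T_t},S).
\]
Fix $t$ and a value $a$ of $U_1^{t-1}$. This fixes $T_t$ and does not change the law of $S$. For $F\subseteq T_t$, put $\phi(F)=H(U_t\mid X_F,\,U_1^{t-1}=a)$. Then $0\le\phi\le\phi(\emptyset)$. With $\delta=q^{\ell+1}2^{-j\ell}$, Lemma~\ref{lem:process}(a) gives
\[
\E\,\phi(S\cap T_t)\le\E\,\phi(S'\cap T_t)+\delta\,\phi(\emptyset).
\]
Average over $a$ and sum over $t$. The first terms on the right add up to $\Delta_{E_y}$. The second terms add up to $\delta H(X)\le\delta N$. Now insert this bound and Lemma~\ref{lem:process}(b) into \eqref{eq:basic}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
To pass between channels we use known comparisons \cite{Sas,PW}. A proof is included in the appendix.

\begin{lemma}\label{lem:compare}
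Let $U$ be a finite random variable and $X$ a random binary vector. Let $Y^V$ be the output when $X$ is sent over independent copies of a channel $V$.
\begin{enumerate}
\item[(a)] $H(U\mid Y^{E_{\eta(W)}})\le H(U\mid Y^W)$.
\item[(b)] If $U$ determines $X$ and $1-h(p)=I(W)$, then
\[
H(U\mid Y^{E_{I(W)}})\le H(U\mid Y^W)\le H(U\mid Y^{\mathrm{BSC}(p)}).
\]
\end{enumerate}
\end{lemma}

\subsubsection{Upper bound}
For $\alpha=1$, we have $R\le x$ and
\[
H(X)\le NI(W)+H(X\mid Y)\le NI(W)+\Delta_W,
\]
which proves parts (1) and (2).

Let $\alpha<1$. Put $y_0=I(W)$ if the schedules are closed, and $y_0=\eta(W)$ otherwise. Apply Lemma~\ref{lem:compare} to $(U_t,X_{T_t})$, conditionally on each value of $U_1^{t-1}$. Together with degradation, this gives
\[
\Delta_{E_y}\le\Delta_W=o(N)\quad\text{for all }y\ge y_0.
\]
Let $q=N^{\alpha+o(1)}$ bound the locality, and choose
\[
\ell=\lceil n^{1/3}\rceil,\qquad b=\lceil\log n\rceil,\qquad j=\lceil\log q\rceil+2\ell^2.
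\]
Let $y$ be the smallest multiple of $2^{-b}$ that is at least $y_0$. Then $j\to\infty$, $j/n\to\alpha$, $y\to y_0$ and $b\ell/\sqrt{n-j}\to0$. Also,
\[
q^{\ell+1}2^{-j\ell}\le q\,2^{-2\ell^3}\le2^{-n}.
\]
Corollary~\ref{cor:finite} and Lemma~\ref{lem:gauss} now give $R\le\Gamma_\alpha(x,y_0)$. This proves parts (1) and (2).

\subsubsection{Lower bound}
We use two published results.
\begin{enumerate}
\item[(F1)] Reed--Muller codes of growing length whose rates tend to a limit below $1-h(p)$ have vanishing MAP block error probability on BSC$(p)$ \cite{AS}.
\item[(F2)] For $0<p<p'<\frac12$ there is $c>0$ with the following property \cite{TZ}. If a linear code of minimum distance at least $d$ has $\Pe\le\frac14$ on BSC$(p')$, then it has $\Pe\le e^{-cd}$ on BSC$(p)$.
\end{enumerate}
For a linear code on a BMS channel, with ties broken uniformly, the MAP error probability is the same for every codeword. So it cannot increase on passing to a subcode.

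Let $p<\frac12$ satisfy $1-h(p)=I(W)$. Suppose that a code has MAP error probability $\epsilon$ on BSC$(p)$. By Lemma~\ref{lem:compare}(b) and Fano's inequality, on $W$ it has
\begin{equation}\label{eq:transfer}
\Pe\le H(X\mid Y^W)\le h(\epsilon)+\epsilon N.
\end{equation}

Choose $y\in(0,I(W))$ with $\Gamma_\alpha(x,y)>R'$, and then $p<p'<p''<\frac12$ with $1-h(p'')>y$. Put $j=\max\{\lceil\alpha n\rceil,\lceil3\log n\rceil\}$ and choose $s$ with $\rho_j(s)\to y$. Let $\widetilde C$ be spanned by the monomials of degree at most $s$ in the first $j$ variables. It is a direct sum of $2^{n-j}$ copies of $\RM(s,j)$, whose supports are the required parts. Our code is
\[
C=\widetilde C\cap\RM(r,n).
\]
Its rate is $\Prob(\Sigma_j\le s,\Sigma_n\le r)$, which tends to $\Gamma_\alpha(x,y)$ by Lemma~\ref{lem:gauss}.

The code $\RM(s,j)$ has distance $2^{j/2-O(\sqrt j)}\ge n^{1.4}$ for large $n$. Apply (F1) at $p''$, then (F2), and then the union bound over the parts. This shows that $\widetilde C$ has error probability $\exp(-\Omega(n^{1.4}))$ on BSC$(p')$, and hence also on BSC$(p)$. By \eqref{eq:transfer}, its error probability on $W$ vanishes. Its MAP decoder treats the parts separately, which proves the first property.

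The subcode $C$ has vanishing error probability on BSC$(p')$ and distance at least $2^{n-r}=N^{1/2+o(1)}$. Another application of (F2) and \eqref{eq:transfer} proves the second property. \qed

\subsection{Proof of Corollary~\ref{cor:delay}}
Cut the ordered coordinates into intervals $T_1,T_2,\dots$ of length $n(D+1)$, the last possibly shorter. Put $U_t=X_{T_t}$. This is a closed schedule of locality at most $N^{\alpha+o(1)}$. Given $U_1^{t-1}$, the earlier outputs are independent of $(U_t,Y_{T_t})$. Hence
\[
H(U_t\mid U_1^{t-1},Y_{T_t})\le H(X_{T_t}\mid Y_{T_1},\dots,Y_{T_t}).
\]
In case (1), the right-hand side is at most $D+\sum_{i\in T_t}h(\epsilon_i)$, where $\epsilon_i$ is the error probability of bit $i$. In case (2), it is at most $1+D+\epsilon|T_t|$, where $\epsilon$ bounds the probability that a list misses. Summing over $t$ and using the concavity of $h$ gives $\Delta_W=o(N)$. So Theorem~\ref{thm:main}(2) applies.

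For sharpness, send the parts of Theorem~\ref{thm:main}(3) one after another, and let $D$ be their size. Decode each part when it ends. In case (2), list all possibilities for the unfinished part. \qed

\subsection{Proof of Theorem~\ref{thm:other}}
\subsubsection{Translation-invariant codes}
Let $\epsilon\to0$ be the maximum in the statement. Choose $j\le n$ with $2^j\ge|T+T|$, $j\to\infty$ and $j/n\to\alpha$. A random subspace $K$ of codimension $j$ contains a given nonzero vector with probability at most $2^{-j}$. So there is a $K$ with $K\cap(T+T)=\{0\}$. Take linear coordinates $(u,v)\in\F^j\times\F^{n-j}$ in which $K=\{u=0\}$. The map $z\mapsto u$ is then injective on every $T_t$.

Let $C^K$ be the subcode of words of $C_n$ that depend only on $u$. Let $\bar C$ be the corresponding code of length $2^j$. We claim that
\begin{equation}\label{eq:quot}
\dim\bar C\le2^j(I(W)+\epsilon).
\end{equation}
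Conditioning on the coset $X+C^K$ cannot increase an entropy. By linearity of the $U_t$ and symmetry of $W$, all cosets give the same value. Therefore $H(U_t\mid U_1^{t-1},Y_{T_t})\le\epsilon$ also when $X$ is uniform on $C^K$.

Send the corresponding word $\bar X\in\bar C$ over $2^j$ copies of $W$, with output $\bar Y$. By injectivity, for each $t$ a subvector of $\bar Y$ has the same joint law with $X$ as $Y_{T_t}$. On $C^K$, at most $2^j$ of the functionals $U_t$ are linearly independent of their predecessors. The chain rule thus gives $H(\bar X\mid\bar Y)\le\epsilon2^j$. Since $I(\bar X;\bar Y)\le2^jI(W)$, we obtain \eqref{eq:quot}.

Now expand each $c\in C_n$ as $c=\sum_Jc_J(u)\prod_{i\in J}v_i$. Order the sets $J\subseteq\{1,\dots,n-j\}$ totally, in a way that extends inclusion. Define
\[
L_J=\{c_J:\ c\in C_n,\ c_{J'}=0\text{ for all }J'>J\}.
\]
Then $\dim C_n=\sum_J\dim L_J$, and $L_J\subseteq\RM(r-|J|,j)$.

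Let $\partial_Jc$ be the sum of the $2^{|J|}$ translates of $c$ in the directions $v_i$, $i\in J$. It belongs to $C_n$, and
\[
\partial_Jc=\sum_{J'\supseteq J}c_{J'}(u)\prod_{i\in J'\setminus J}v_i .
\]
For $c$ as in the definition of $L_J$, this equals $c_J(u)$. Hence $L_J\subseteq\bar C$. Combining the two inclusions with \eqref{eq:quot} gives
\[
\dim C_n\le N\,\Gamma_{n,j}(r,I(W)+\epsilon),
\]
and Lemma~\ref{lem:gauss} yields \eqref{eq:sharp}.

If one bit can be estimated from $Y_T$, then by invariance every bit can be estimated equally well from a translate of $T$. Take the code bits as the $U_t$ and use $|T+T|\le|T|^2$.

\subsubsection{Circuits}
We use Braverman's theorem \cite{Bra}: if the uniform input bits of a circuit of size $s$ and depth $d$ are replaced by $k$-wise independent uniform bits, with $k=(\log(s/\delta))^{O(d^2)}$, then its acceptance probability changes by at most $\delta$.

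Take $\ell=\lceil n^{1/3}\rceil$, $b=\lceil\log n\rceil$ and $j=0$ in \eqref{eq:S}, so that there is a single vector $f$ of polynomials. Let $y$ be the smallest multiple of $2^{-b}$ that is at least $\E[1-2P]$. Then $W$ is degraded with respect to $E_y$. Let $\omega$ be the randomness of the $N$ degrading channels, and apply these channels to the word erased outside $S$.

For fixed $X$, $M$ and $\omega$, each resulting output symbol is a function of the $b$ bits of one value of $f$. The estimate of $U_t$ is therefore a circuit of depth $O(1)$ and size $2^{n^{O(1)}}$ in the $bN$ bits of $f$. If these bits were independent, the outputs would be those of $W$. They are $2^\ell$-wise independent, because the dual of $\RM(\ell,n)$ has distance $2^{\ell+1}$. Since $2^\ell$ exceeds every power of $n$, each error probability changes by at most $1/n$ for large $n$.

Fano's inequality and the chain rule give $H(X\mid X_S,S)=o(N)$. Now use \eqref{eq:basic}, Lemma~\ref{lem:process}(b), and $\Gamma_{n,0}(r,y)=y\rho_n(r)$. \qed

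\subsection{Proof of Theorem~\ref{thm:error}}
\subsubsection{Upper bound}
Let $r$ be the largest degree of a chosen monomial. The code has a word $c$ of weight $d=2^{n-r}$. A receiver that is told the pair $\{X,X+c\}$ faces a binary test with Bhattacharyya parameter $Z(W)^d$. Hence
\[
\Pe\ge\tfrac12\Bigl(1-\sqrt{1-Z(W)^{2d}}\Bigr)\ge\tfrac14Z(W)^{2d},
\]
and $\log(-\log\Pe)\le n-r+O(1)$, as in \cite{HU}.

Suppose that $\rho_n(r)\le x<x_\alpha$ for infinitely many $n$. Along these $n$, the codes lie in Reed--Muller codes of rate tending to $x$. Under each of our hypotheses, \eqref{eq:sharp} gives $R\le\Gamma_\alpha(x,I(W))<R$, a contradiction. So $\liminf\rho_n(r)\ge x_\alpha$. By the central limit theorem, $n-r\le e_n(x_\alpha)+o(\sqrt n)$.

\subsubsection{Lower bound}
For $x\in(x_\alpha,1)$ we have $\Gamma_\alpha(x,I(W))>R$. Take the codes of Theorem~\ref{thm:main}(3) and delete rows until $\lceil RN\rceil$ remain. The partition still gives closed schedules with $\Delta_W=o(N)$, and
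\[
\log(-\log\Pe)\ge n-r-O(1)=e_n(x)+o(\sqrt n).
\]
Let $x$ decrease to $x_\alpha$ sufficiently slowly with $n$.

\subsubsection{Polar codes}
Fix $R<R'<I(W)$. By Theorem~\ref{thm:HU}, for large $n$ every chosen row has $Z_n\le2^{-2^{e_n(R'/I(W))}}$. On the other hand, $Z_n\ge Z(W)^{2^{\Sigma_n}}$, since the transform $+$ squares the Bhattacharyya parameter and the transform $-$ does not decrease it. So every chosen monomial has degree at most $n-e_n(R'/I(W))+O(1)$. Letting $R'$ decrease to $R$ proves the first assertion.

Choose $k\to\infty$ with $k\le n$ and $2^k\le q(n)$. Call a prefix $b_1\cdots b_k$ good if $Z_k\le4^{-k}$. The process $Z_n$ converges almost surely to a $\{0,1\}$-valued limit, which is $0$ with probability $I(W)$ \cite{Ari}. Together with Theorem~\ref{thm:HU}, this gives $\Prob(Z_k\le4^{-k})\to I(W)$, and therefore
\[
\Prob(Z_k>4^{-k},\ Z_n\le\tfrac12)\to0.
\]
Let $\Theta$ be the vector of information bits whose prefix is not good. We have shown that $H(\Theta)=o(N)$.

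The factorization $G_N=G_{2^k}\otimes G_{2^{n-k}}$ divides the coordinates into parts $T_1,\dots,T_{2^{n-k}}$ of size $2^k$. Put $U_t=X_{T_t}$. Each $U_t$ is a polar transform of length $2^k$, whose inputs at the prefixes that are not good are functions of $\Theta$. By Ar\i kan's bound for symmetric channels \cite{Ari}, SC decoding recovers $U_t$ from $(Y_{T_t},\Theta)$ with error probability at most $2^k4^{-k}$. So $H(U_t\mid Y_{T_t},\Theta)\le2$ by Fano's inequality. Since the noise is independent of $\Theta$,
\[
H(U_t\mid U_1^{t-1},Y_{T_t})\le2+I(U_t;\Theta\mid U_1^{t-1}).
\]
Summing over $t$ gives $\Delta_W\le2^{n-k+1}+H(\Theta)=o(N)$. Equality in \eqref{eq:law} for $\alpha=0$ is Theorem~\ref{thm:HU}. \qed

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:gauss}}
Since $j\to\infty$, there are integers $s$ with $\rho_j(s)\to y$. Conditioning on $\Sigma_n-\Sigma_j$ shows that
\[
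\Prob(\Sigma_j\le s,\ \Sigma_n\le r)=\Gamma_{n,j}(r,\rho_j(s)).
\]
This differs from $\Gamma_{n,j}(r,y_n)$ by at most $|y_n-\rho_j(s)|\to0$. By the central limit theorem, the pair
\[
\Bigl(\frac{n-2\Sigma_n}{\sqrt n},\ \frac{j-2\Sigma_j}{\sqrt j}\Bigr)
\]
converges in law to $(G_1,G_2)$. Also, $(n-2r)/\sqrt n\to Q^{-1}(x)$ and $(j-2s)/\sqrt j\to Q^{-1}(y)$. The boundary of the limiting quadrant has probability zero, so the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
Replace the channel one coordinate at a time, conditioning on the outputs at all other coordinates. It then suffices to compare $I(U;Y^V)$ when $X$ is a single bit.

The strong data processing inequality for the BSC \cite{AG,PW} states that $I(U;Y^{\mathrm{BSC}(p)})\le(1-2p)^2I(U;X)$. Averaging over $P$ gives
\[
I(U;Y^W)\le\eta(W)I(U;X)=I(U;Y^{E_{\eta(W)}}),
\]
which proves (a).

For (b), we have $I(U;Y^V)=I(X;Y^V)$. Let $a=\Prob(X=1)$ and define $\psi$ on $[0,1]$ by
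\[
\psi(h(p))=h\bigl(p(1-a)+a(1-p)\bigr)-h(p).
\]
Then $I(X;Y^W)=\E\,\psi(h(P))$ and $\E\,h(P)=1-I(W)$. By Mrs.\ Gerber's lemma \cite{WZ}, $\psi$ is convex. It satisfies $\psi(0)=h(a)$ and $\psi(1)=0$. Therefore
\[
\psi(1-I(W))\le I(X;Y^W)\le I(W)h(a).
\]
The outer terms are the mutual informations of the BSC and the BEC of capacity $I(W)$. \qed

\subsection{Proof of Proposition~\ref{prop:sparse}}
We follow the random construction of \cite{OW}. Select each $k$-subset of the variables independently with probability $1/\binom rk$. Keep the monomials that contain no selected set. They span the code $\{c:\partial_Jc=0\text{ for all selected }J\}$, and each value of $\partial_Jc$ is a parity check of weight $2^k$.

A monomial of degree $w$ contains on average $\mu_w=\binom wk/\binom rk$ selected sets. Choose $\delta\to0$ with $\delta k/\sqrt n\to\infty$. If $w\le r-\delta\sqrt n$, the monomial is discarded with probability at most $\mu_w\le(w/r)^k\to0$. If $w\ge r+\delta\sqrt n$, it is kept with probability at most $e^{-\mu_w}\le e^{-(w/r)^k}\to0$. Only $o(N)$ monomials have a degree in between. The expected size of the symmetric difference is thus $o(N)$. \qed

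\end{document}
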